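\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{calc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SP}{\lVert \mathit{SP_w}(s,t)\rVert}
\newcommand{\SVP}{\lVert \mathit{SVP_w}(s,t)\rVert}
\newcommand{\SGP}{\lVert \mathit{SGP_w}(s,t)\rVert}
\newcommand{\Gk}[1]{G_{#1\text{corner}}}

\title{A short proof of the bounds for grid paths\\
in weighted square and hexagonal meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give each cell of a square or regular hexagonal mesh a non-negative weight, and
join any two corners of the same cell by an edge. Bose, Esteban, Orden and
Silveira showed that the distance between two corners in this graph is at most
$\frac{2}{\sqrt{2+\sqrt2}}\approx1.08$ times their weighted distance in the
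plane for squares, and at most $\frac{2}{\sqrt{2+\sqrt3}}\approx1.04$ times for
hexagons. We prove both bounds with one short argument: we interpolate the graph
distance linearly along the sides of the cells, and bound its increase across a
cell with a three-term identity. The argument gives the factor
$1/\cos(\theta/2)$ in any edge-to-edge mesh of strictly convex polygons in which
every side of a cell is seen from the other corners of that cell under an angle
at most $\theta<\pi$. It also gives the known factors $\sqrt2$ and $\frac32$ for
square and regular hexagonal meshes without diagonals.
\end{abstract}

\section{Introduction}

Path planning in robotics, geographic information systems and video games often
takes place on a terrain whose parts are not equally easy to cross. The usual
model is the \emph{weighted region problem} (WRP) of Mitchell and
Papadimitriou~\cite{MP}. It has approximation schemes~\cite{AMS,MP}, but its
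exact solutions cannot in general be expressed by radicals~\cite{DGMOS}. In
practice one often searches a small graph built on a regular mesh, and it is
natural to ask how much is lost by doing so.

A \emph{mesh} is a locally finite family of closed convex polygons in the plane,
called \emph{cells}, with all interior angles less than $\pi$, such that two
cells meet in a common side, in a common corner, or not at all. In a
\emph{square} or \emph{hexagonal} mesh the cells are squares or regular hexagons
of side~$1$. A weight assignment $w$ gives each cell $C$ a weight
$\omega_C\in[0,\infty]$. Moving through the interior of $C$ costs $\omega_C$ per
unit of length, and moving along a side costs the smallest weight of a cell
containing that side. As usual in the WRP, paths are polygonal
(see~\cite[Lemma~3.1]{MP}). We write $\lVert\Pi\rVert$ for the cost of a
path~$\Pi$, and $|pq|$ for the Euclidean distance from $p$ to~$q$.

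A \emph{chord} of a cell is a segment joining two of its corners, that is, a side
or a diagonal. Taking all chords as edges gives the grid graph $\Gk{8}$ of a
square mesh and the grid graph $\Gk{12}$ of a hexagonal mesh. Taking only the
sides gives $\Gk{4}$ and $\Gk{3}$, respectively. In the notation
of~\cite{BEOS}, three paths between corners $s$ and $t$ are compared: an
unrestricted \emph{shortest path} $\mathit{SP_w}(s,t)$, a \emph{shortest vertex
path} $\mathit{SVP_w}(s,t)$, which may bend only at corners, and a
\emph{shortest grid path} $\mathit{SGP_w}(s,t)$, which stays in the grid graph.
Their costs, understood as infima if they are not attained, satisfy
\begin{equation}\label{eq:order}
\SP\le\SVP\le\SGP .
\end{equation}
The quantity of interest is $R=\frac{\SGP}{\SP}$. Since costs may be zero or
infinite, a bound $R\le\rho$ always means $\SGP\le\rho\,\SP$.

\subsection{Previous results}

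For weights in $\{1,\infty\}$, the worst case of $R$ on regular meshes was
determined by Nash~\cite{Nash} and Bailey et al.~\cite{BNTK}. Bose, Esteban,
Orden and Silveira showed that arbitrary weights are no worse, first for
equilateral triangles, where $R\le 2/\sqrt3$~\cite{BEOStri}, and then for
squares and hexagons~\cite{BEOS}. Placing the graph vertices at the centers of
the cells leads to a different problem. There, for squares with eight neighbors,
Kakimura and Katsu~\cite{KK} lowered Jaklin's bound of $2\sqrt2$~\cite{Jaklin}
to $1+\sqrt2$.

Without weights, Bonichon et al.~\cite[Observation~1]{BBC} noted that a path
whose edge directions lie in a wedge of angle $\theta<\pi$ has length at most
$1/\cos(\theta/2)$ times the distance between its ends. Lubiw and
O'Rourke~\cite{LO} found such a path between any two vertices of a triangulated
convex region whose angles are at most~$\theta$.

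\subsection{Our results}

We give a self-contained proof of the main result of~\cite{BEOS}, the bounds on
$R$ in $\Gk{8}$ and $\Gk{12}$, for all non-negative weights and all pairs of
corners. Both bounds are instances of Theorem~\ref{thm:main}, which also
contains the bound of~\cite{BEOStri} and does not require the cells to be
regular. The remaining upper bounds of~\cite{BEOS} take a few more lines; see
Table~\ref{tab:results}. The four bounds on $R$ are best possible, by the lower
bounds in~\cite{BNTK}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Square mesh} & \multicolumn{2}{c|}{Hexagonal mesh}\\
\cline{2-5}
 & $\Gk{4}$ & $\Gk{8}$ & $\Gk{3}$ & $\Gk{12}$\\
\hline
$\frac{\SGP}{\SP}$ and $\frac{\SGP}{\SVP}$
 & $\sqrt2$ & $\frac{1}{\cos(\pi/8)}$ & $\frac32$ & $\frac{1}{\cos(\pi/12)}$\\
\hline
$\frac{\SVP}{\SP}$
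 & \multicolumn{2}{c|}{$\frac{1}{\cos(\pi/8)}\approx1.08$}
 & \multicolumn{2}{c|}{$\frac{1}{\cos(\pi/12)}\approx1.04$}\\
\hline
\end{tabular}
\caption{The upper bounds of~\cite{BEOS}, proved here in
Theorems~\ref{thm:main} and~\ref{thm:sides} and Corollary~\ref{cor:svp}.}
\label{tab:results}
\end{table}

\subsection{Comparison with the crossing-path proof}

The proof in~\cite{BEOS} builds a grid path, the \emph{crossing path}, that
follows $\mathit{SP_w}(s,t)$. It classifies the polygons enclosed between the
two paths, which may span many cells, and reduces them to small configurations
with the help of Snell's law. It then adds shortcuts and optimizes over the
weights of neighboring cells. Squares and hexagons need separate constructions
and separate lists of cases. The revised version of that paper keeps this plan
and adds a second crossing path that depends on the weights.

Here no grid path is constructed. We use the grid distance from $s$ as a
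potential, in the manner of shortest-path duality, and show that no path can
make it grow too quickly. This is a statement about one cell and one weight, and
it uses no property of optimal paths.

The ingredients are familiar. Linear interpolation of path costs along the sides
of the cells is the basis of the Field~D$^*$ planner of Ferguson and
Stentz~\cite{FS}; we apply it to the exact graph distance, and only for the
analysis. The coefficients in identity~\eqref{eq:three} are those of the
standard monotone coupling of two coin tosses. The factor $1/\cos(\theta/2)$
comes from the wedge estimate in~\cite{BBC}. Our contribution is the observation
that the three chords selected by this coupling always fit in a narrow wedge.

\section{Square and hexagonal meshes}

\subsection{$\frac{\SGP}{\SP}$ ratio in $\Gk{8}$ and $\Gk{12}$}

In this subsection the edges of the grid graph are all the chords of all the
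cells. Fix $\theta\in(0,\pi)$. We say that a mesh has \emph{aperture at most
$\theta$} if $\angle uzv\le\theta$ whenever $uv$ is a side of a cell and $z$ is
another corner of that cell. In a regular $n$-gon all these angles equal
$\pi/n$, by the inscribed angle theorem. So we can take $\theta=\pi/4$ for
squares and $\theta=\pi/6$ for hexagons.

\subsubsection{Interpolated distance and chords}

\begin{definition}\label{def:f}
Fix a corner $s$. For each corner $v$, let
$f(v)=\lVert\mathit{SGP_w}(s,v)\rVert$. On each side $ab$ with $f(a)$ and $f(b)$
finite, extend $f$ by
\[
f\bigl((1-x)a+xb\bigr)=(1-x)f(a)+xf(b),\qquad 0\le x\le1 .
\]
A cell is \emph{reachable} if its weight and the values of $f$ at its corners
are finite.
\end{definition}

The extension depends only on the side, so neighboring cells agree on it. The
next lemma expresses a step across a cell in terms of chords with similar
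directions; see Figure~\ref{fig:three}.

\begin{lemma}\label{lem:chords}
Let $p$ and $q$ lie on the boundary of a reachable cell $C$ in a mesh of
aperture at most $\theta$. There are at most three chords $u_iv_i$ of $C$ and
numbers $\lambda_i\ge0$ such that the vectors $v_i-u_i$ lie in a common closed
wedge of angle $\theta$, and
\[
q-p=\sum_i\lambda_i(v_i-u_i),\qquad
f(q)-f(p)=\sum_i\lambda_i\bigl(f(v_i)-f(u_i)\bigr).
\]
\end{lemma}

\begin{proof}
If $p$ and $q$ lie on a common side, that side alone suffices. Otherwise write
\[
p=(1-x)a+xb,\qquad q=(1-y)a'+yb',\qquad x,y\in[0,1],
\]
where $ab$ and $a'b'$ are distinct sides, labeled so that $a,b,b',a'$ occur in
this order around $C$. For adjacent sides, $a=a'$ or $b=b'$. The statement is
unchanged if we exchange $p$ and $q$ and reverse the chords, so assume
$x\le y$. Then
\begin{equation}\label{eq:three}
q-p=x\,(b'-b)+(y-x)(b'-a)+(1-y)(a'-a).
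\end{equation}
The coefficients are non-negative, and by Definition~\ref{def:f} the identity
remains true when each point is replaced by its value under~$f$. Drop the first
term if $b=b'$, and the last if $a=a'$.

The vectors $b'-b$ and $a'-a$, when present, make angles
$\angle ab'b\le\theta$ and $\angle a'ab'\le\theta$ with $b'-a$. If both are
present, they point to the same side of the line $ab'$, because $b$ and $a'$ lie
on opposite sides of it. Hence all the vectors lie in a wedge of angle $\theta$
with one boundary ray in the direction of $b'-a$.
\end{proof}

\begin{figure}[tb]
\centering
\newcommand{\cellpic}{%
  \coordinate (p) at ($(a)!0.3!(b)$);
  \coordinate (q) at ($(aa)!0.7!(bb)$);
  \draw[dashed] (aa)--(a)--(bb);
  \draw[blue,thick] (p)--(q);
  \draw[orange,very thick] (p)--($(a)!0.3!(bb)$)--($(a)!0.7!(bb)$)--(q);
  \fill (a) circle (1.4pt) node[left] {$a$};
  \fill (b) circle (1.4pt) node[above left] {$b$};
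  \fill (bb) circle (1.4pt) node[above right] {$b'$};
  \fill (aa) circle (1.4pt) node[right] {$a'$};
  \fill (p) circle (1.4pt) node[left] {$p$};
  \fill (q) circle (1.4pt) node[right] {$q$};}
\begin{tikzpicture}
\begin{scope}
  \coordinate (a) at (-1.73,-1.73); \coordinate (b) at (-1.73,1.73);
  \coordinate (bb) at (1.73,1.73);  \coordinate (aa) at (1.73,-1.73);
  \draw (a)--(b)--(bb)--(aa)--cycle;
  \cellpic
\end{scope}
\begin{scope}[xshift=6cm]
  \coordinate (a) at (180:2); \coordinate (b) at (120:2);
  \coordinate (bb) at (60:2); \coordinate (aa) at (0:2);
  \draw (a)--(b)--(bb)--(aa)--(300:2)--(240:2)--cycle;
  \cellpic
\end{scope}
\end{tikzpicture}
\caption{The vector $q-p$ (blue) and the three terms of~\eqref{eq:three}
(orange), which are parallel to the chords $bb'$, $ab'$ and $aa'$.}
\label{fig:three}
\end{figure}

\subsubsection{Bounding the ratio for one cell}

\begin{lemma}\label{lem:cell}
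Under the hypotheses of Lemma~\ref{lem:chords},
\[
f(q)-f(p)\le\frac{\omega_C\,|pq|}{\cos(\theta/2)} .
\]
\end{lemma}

\begin{proof}
Take the chords of Lemma~\ref{lem:chords}, and let $e$ be the unit vector
bisecting their wedge. Each chord $u_iv_i$ is a grid edge of cost at most
$\omega_C|u_iv_i|$, and $v_i-u_i$ makes an angle at most $\theta/2$ with $e$.
Therefore
\[
f(v_i)-f(u_i)\le\omega_C\,|u_iv_i|
\le\frac{\omega_C\,\langle v_i-u_i,e\rangle}{\cos(\theta/2)} .
\]
Multiply by $\lambda_i$, sum over $i$, and use $\langle q-p,e\rangle\le|pq|$.
\end{proof}

Adding this inequality along a path gives the main result.

\begin{theorem}\label{thm:main}
Consider a mesh of aperture at most $\theta<\pi$ with weights in $[0,\infty]$,
and the grid graph formed by all its chords. For any two corners $s$ and $t$,
\[
\SGP\le\frac{\SP}{\cos(\theta/2)} .
\]
In particular, $R\le\frac{2}{\sqrt{2+\sqrt2}}$ in $\Gk{8}$, and
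$R\le\frac{2}{\sqrt{2+\sqrt3}}$ in $\Gk{12}$.
\end{theorem}

\begin{proof}
Let $\Pi$ be any path of finite cost from $s$ to $t$. Cut it at points
$s=p_0,p_1,\dots,p_m=t$ on the boundaries of the cells, so that each piece has
positive length and either runs along one side or lies, apart from its ends, in
the interior of one cell. For the piece from $p_{j-1}$ to $p_j$, let $C_j$ be a
cell of least weight containing it. The piece then costs at least
$\omega_{C_j}|p_{j-1}p_j|$.

The cells $C_j$ have finite weights, $s$ is a corner of $C_1$, and consecutive
cells share a corner. So all of them are reachable, as we can walk along their
sides. Since $f(s)=0$, Lemma~\ref{lem:cell} gives
\[
f(t)=\sum_{j=1}^m\bigl(f(p_j)-f(p_{j-1})\bigr)
\le\sum_{j=1}^m\frac{\omega_{C_j}|p_{j-1}p_j|}{\cos(\theta/2)}
\le\frac{\lVert\Pi\rVert}{\cos(\theta/2)} .
\]
As $f(t)=\SGP$ and $\Pi$ was arbitrary, the bound follows. For the two special
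cases take $\theta=\pi/4$ and $\theta=\pi/6$, and recall that
$2\cos\frac{\pi}{8}=\sqrt{2+\sqrt2}$ and $2\cos\frac{\pi}{12}=\sqrt{2+\sqrt3}$.
\end{proof}

In a triangulation, $\theta$ is simply an upper bound on the angles of the
triangles. For equilateral triangles we recover the factor
$1/\cos\frac\pi6=2/\sqrt3$ of~\cite{BEOStri}.

\subsection{Ratios $\frac{\SGP}{\SVP}$ and $\frac{\SVP}{\SP}$}

Theorem~\ref{thm:main} and the inequalities~\eqref{eq:order} immediately give
the bounds for vertex paths.

\begin{corollary}\label{cor:svp}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\SGP\le\frac{\SVP}{\cos(\theta/2)}
\qquad\text{and}\qquad
\SVP\le\frac{\SP}{\cos(\theta/2)} .
\]
\end{corollary}

\subsection{Ratios in $\Gk{4}$ and $\Gk{3}$}

When the diagonals are not available, a chord has to be replaced by a walk
around its cell. The same proof works with another choice of the vector~$e$.

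\begin{theorem}\label{thm:sides}
Let $\rho=\sqrt2$ for $\Gk{4}$, and $\rho=\frac32$ for $\Gk{3}$. For all weights
in $[0,\infty]$ and any two corners $s$ and $t$,
\[
\SGP\le\rho\,\SP\le\rho\,\SVP .
\]
\end{theorem}

\begin{proof}
Define $f$ from the distances in the graph under consideration, and let $C$ be a
reachable cell, with $n\in\{4,6\}$ sides. Lemma~\ref{lem:chords} uses only that
$f$ is affine on each side, so it applies with $\theta=\pi/n$ to any two points
$p,q$ on the boundary of $C$.

The directions of the chords of $C$ are spaced $\pi/n$ apart, and every second
one is the direction of a longest diagonal. A wedge of angle $\pi/n$ contains
one of these directions, or two consecutive ones. Hence there is a unit vector
$e$, parallel to a longest diagonal, that makes an angle of $0$ or $\pi/n$ with
each $v_i-u_i$. Let $h_i$ be the length of a shortest walk from $u_i$ to $v_i$
along the boundary of $C$. The possibilities are as follows.
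\begin{center}
\begin{tabular}{llccc}
cell & chord $u_iv_i$ & angle with $e$ & $h_i$ & $\langle v_i-u_i,e\rangle$\\
\hline
square  & side           & $\pi/4$ & $1$ & $1/\sqrt2$\\
        & diagonal       & $0$     & $2$ & $\sqrt2$\\
hexagon & side           & $0$     & $1$ & $1$\\
        & short diagonal & $\pi/6$ & $2$ & $3/2$\\
        & long diagonal  & $0$     & $3$ & $2$
\end{tabular}
\end{center}
In every row,
$f(v_i)-f(u_i)\le\omega_Ch_i\le\rho\,\omega_C\langle v_i-u_i,e\rangle$.
Multiplying by $\lambda_i$ and summing gives
$f(q)-f(p)\le\rho\,\omega_C|pq|$. With this in place of Lemma~\ref{lem:cell},
the proof of Theorem~\ref{thm:main} yields the first inequality. The second
follows from~\eqref{eq:order}.
\end{proof}

\section{Conclusions}

The bounds for weighted triangular, square and hexagonal meshes all come from
one identity inside a single cell. This explains why they do not depend on the
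weights: the interpolated distance is shared by the two cells on each side, so
the weights of different cells never have to be balanced against each other. It
also explains the constants. When all chords of a regular $n$-gon are available,
they are $1/\cos\frac{\pi}{2n}$, because each side subtends an inscribed angle
of $\pi/n$.

We have not closed the small gap left in~\cite{BEOS} between the upper and lower
bounds on $\frac{\SVP}{\SP}$. It would also be interesting to find an analogue
of Lemma~\ref{lem:chords} for three-dimensional meshes, where the distance has
to be interpolated over faces.

\end{document}
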